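\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\KL}{K_{\mathcal{L}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\relu}{\operatorname{ReLU}}

\title{A short proof of the Tangent Sensitivity generalization bound for ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
R\'acz, Petreczky, Csert\'an and Dar\'oczy bounded the generalization error of ReLU networks trained by gradient descent in terms of the Tangent Sensitivity along the trajectory, up to a term that vanishes with the width. We give a short and direct proof. A single exchange argument replaces both the general Rademacher bound and the contraction lemma. A scalar inequality replaces the Hessian theory of wide networks, and unlike that theory it applies to ReLU itself. The proof quotes only McDiarmid's inequality and the norm bound for a Gaussian matrix, and it removes an additive constant from the bound. We also show by an example that the hypothesis on the trajectory must be read with absolute values.
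\end{abstract}

\section{Introduction and related work}

A trained network may generalize although its architecture is rich enough to fit arbitrary labels. One way to explain this is to consider only the networks that gradient descent can reach. In \cite{racz} this idea leads to a PAC bound governed by the Tangent Sensitivity of \cite{daroczy}, which is the derivative of the network's parameter gradient with respect to the input.

The proof in \cite{racz}, the only one known to us, expands the gradient over the active paths of the network. It then combines three results from \cite[Chapter 26]{ssbd}: the Rademacher generalization bound, the contraction lemma and the bound for linear classes. This is the usual route, see \cite{bm} or the recent text \cite{bss}. For the infinite width limit it appeals to the Hessian estimates of \cite{lzb1,lzb2}. Those estimates assume a smooth activation, so they do not cover ReLU.

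Near-linearity of wide ReLU networks is known by other means. For one hidden layer there is a short proof in \cite{telgarsky}. For deep networks, \cite[Lemma 4.1]{caogu} and \cite{llgy} obtain an error of order $m^{-1/6}$ at width $m$, up to logarithms. They follow \cite{als} in tracking, layer by layer, the neurons that change state and the effect of these changes on products of weight matrices. This machinery gives a good dependence on the depth, which the theorem of \cite{racz} does not require.

\subsection{Our contribution}

We prove the theorem of \cite{racz}, including its claim about wide networks, from three ingredients.
\begin{itemize}
\item Homogeneity in the input confines the trained parameters to a ball. No expansion over paths is needed.
\item We compare the worst-case parameter with an independent copy of itself. This replaces a centered loss term directly by a randomly signed network output. Symmetrization and contraction become one three-line step, and the complexity of the loss class is not needed.
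\item A scalar inequality separates the perturbation of the weights from their initial values. The linearization error is then bounded by computing one Gaussian expectation, without counting the neurons that change state.
\end{itemize}
Several of the underlying ideas are old. Exchanging a sample point with a copy is the basic device of algorithmic stability \cite{be}. Treating one summand at a time through a maximum over pairs comes from the proofs of the contraction lemma \cite{lt,mz,maurer}. The fact that small preactivations are rare drives all the cited work on wide ReLU networks. What we add is the shorter argument.

\section{Problem setup}

\subsection{Notations}

We use the setting of \cite{racz}. Let $Z=(X,Y)$ be a random element of $\R^{n_{in}}\times\{-1,1\}$. Let $f(\theta,x)$ be a feedforward ReLU network with scalar output and weights $\theta\in\R^P$. As in the proof in \cite{racz}, there are no biases. Derivatives are taken with the activation pattern held fixed and with $\relu'(0)=0$. Unmarked norms are Euclidean for vectors and spectral for matrices.

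The initialization $\theta_0$ and a training set $D=\{(x_i,y_i)\}_{i=1}^n$ in the support of $Z$ are fixed. For a loss $l$, a \emph{run} is a finite sequence
\[
\theta_t=\theta_{t-1}-\frac{\eta(t)}{n}\sum_{i=1}^n\frac{\partial l}{\partial f}(\theta_{t-1},x_i)\,\nabla_\theta f(\theta_{t-1},x_i),\qquad t=1,\dots,T,
\]
with $T\ge0$ and positive learning rates $\eta(t)$. Let $U$ be the set of endpoints of runs that lie in the ball $B_\varepsilon(\theta_0)$. The sample $\cS=(Z_1,\dots,Z_N)$ consists of independent copies $Z_i=(X_i,Y_i)$ of $Z$. We write
\[
\mathcal L(\theta)=\E\, l(f(\theta,X),Y),\qquad
\mathcal L^{\cS}_{emp}(\theta)=\frac1N\sum_{i=1}^N l(f(\theta,X_i),Y_i),
\]
and define the linearization error $h$ by
\begin{equation}\label{eq:h}
f(\theta,x)-f(\theta_0,x)=\langle\theta-\theta_0,\nabla_\theta f(\theta_0,x)\rangle+h(\theta,x).
\end{equation}

\subsection{Tangent Sensitivity}

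\begin{definition}[\cite{daroczy,racz}]
The Tangent Sensitivity at the input $x$ is the $P\times n_{in}$ matrix $S(\theta,x)=\partial\nabla_\theta f(\theta,x)/\partial x$.
\end{definition}

Multiplying the input by $s>0$ preserves the activation pattern, and $\nabla_\theta f(\theta,sx)=s\nabla_\theta f(\theta,x)$. Differentiating at $s=1$ gives Euler's identity
\begin{equation}\label{eq:euler}
\nabla_\theta f(\theta,x)=S(\theta,x)x .
\end{equation}

\section{PAC bound}

The following assumptions are those of \cite{racz}.

\begin{assumption}\label{ass:1}
We have $l(u,y)=\ell(u-y)$ for a $\KL$-Lipschitz function $\ell$. Moreover $|l(f(\theta,x),y)|\le B$ for $\theta\in U$ and $(x,y)$ in the support of $Z$.
\end{assumption}

\begin{assumption}\label{ass:2}
We have $\norm{S(\theta,x_i)}_F\le C_{TS}$ for all $\theta\in U$ and $i\le n$.
\end{assumption}

\noindent Nothing is assumed outside the ball, although a run may leave it and return.

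\begin{assumption}\label{ass:3}
On the support of $X$ we have $|f(\theta_0,x)|\le K_{\theta_0}$, $\norm{\nabla_\theta f(\theta_0,x)}\le K_{\nabla_0}$ and $\norm{x}\le K_x$.
\end{assumption}

Given $C_{GD}>0$, let $\Theta$ be the set of points of $U$ that are reached by at least one run with
\begin{equation}\label{eq:budget}
\sum_{t=1}^{T}\frac{\eta(t)}{n}\sum_{i=1}^n\Big|\frac{\partial l}{\partial f}(\theta_{t-1},x_i)\Big|\le C_{GD}.
\end{equation}
In \cite{racz} the bound $C_{GD}$ is imposed on all runs of all lengths. In that special case $\Theta=U$, which parametrizes the class $\mathcal F_{\theta_0,C_{TS},\varepsilon}$ of that paper. Finally let
\[
H=2\,\E R_{\cS}(h),
\]
where $R_{\cS}(h)$ is the Rademacher complexity of $\{h(\theta,\cdot):\theta\in\Theta\}$, see Appendix~\ref{app:A}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:1}--\ref{ass:3} hold and put $C_1=2\KL K_xK_{\nabla_0}C_{TS}C_{GD}$.
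\begin{enumerate}
\item[(i)] For every $\delta\in(0,1)$, with probability at least $1-\delta$ over $\cS$,
\[
\forall\theta\in\Theta:\quad
\mathcal L(\theta)-\mathcal L^{\cS}_{emp}(\theta)\le\frac{C_1}{\sqrt N}+\KL H+B\sqrt{\frac{2\log(1/\delta)}{N}} .
\]
\item[(ii)] Let the network be fully connected, with $d$ hidden layers of width $m\ge n_{in}$ and activation $\sqrt{2/m}\,\relu$. Let $\theta_0$ have independent standard Gaussian entries. There is a constant $C=C(d,\varepsilon)$ such that for every $\gamma\in(0,1)$, with probability at least $1-\gamma-(d+1)e^{-m/2}$ over $\theta_0$,
\[
H\le CK_x\gamma^{-1}m^{-1/6}.
\]
In particular $H\to0$ in probability as $m\to\infty$.
\end{enumerate}
\end{theorem}

The bound of \cite{racz} follows by adding $\KL K_{\theta_0}$ and enlarging $\log(1/\delta)$ to $\log(4/\delta)$. Two points in the statement of that paper need care.

First, its version of \eqref{eq:budget} is printed without absolute values, although its estimate of the norm of the displacement uses them. They cannot be dropped: Appendix~\ref{app:C} shows that the signed version of the theorem is false.

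Second, its theorem calls $H$ an error term, and its appendix describes this term as an upper bound on $R_{\cS}(h)$. The argument given there produces $2R_{\cS}(h)$, with the same factor $2$ as in $C_1$, so we include that factor in $H$. Part (i) covers every deterministic upper bound on $2R_{\cS}(h)$, and Remark~\ref{rem:emp} covers bounds that depend on the sample.

The intuition for the proof is the following. The true loss of a parameter chosen after seeing a sample point equals, on average, the loss at that point of an independent copy of the parameter. The gap is therefore a difference of two losses \emph{at the same point}, and the Lipschitz condition applies to it at once. The details are in Appendix~\ref{app:B}.

\section{Discussion and future work}

Gradient descent and the Tangent Sensitivity enter the proof only through the radius $K_xC_{TS}C_{GD}$. The rest holds for any fixed set of parameters within that distance of $\theta_0$. To explain more than the distance from the initialization does, a bound would have to use the matrix $S(\theta,x)$ beyond the product $S(\theta,x)x$. Our constant in part (ii) grows exponentially with the depth. It would be interesting to recover the polynomial dependence of \cite{caogu,llgy} by an equally short argument.

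\appendix

\section{Rademacher complexity and two standard facts}\label{app:A}

\begin{definition}
For a family of functions $\psi=(\psi_\theta)_{\theta\in\Theta}$ let
$R_{\cS}(\psi)=\E_\sigma\sup_{\theta\in\Theta}\frac1N\sum_{i=1}^N\sigma_i\psi_\theta(Z_i)$,
where the $\sigma_i$ are independent fair signs, independent of $\cS$.
\end{definition}

We use no theorem about this quantity. The proof of Theorem~\ref{thm:main} quotes only the following facts.
\begin{itemize}
\item \emph{McDiarmid's inequality} \cite{mcd}. If a function $F$ of $N$ independent variables changes by at most $\kappa$ when one variable is changed, then $F\le\E F+\kappa\sqrt{N\log(1/\delta)/2}$ with probability at least $1-\delta$.
\item \emph{Gaussian matrices} \cite[Theorem II.13]{ds}. If $W$ has independent standard Gaussian entries and at most $m$ rows and $m$ columns, then $\PP(\norm W>3\sqrt m)\le e^{-m/2}$.
\end{itemize}

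\section{Proof of Theorem \ref{thm:main}}\label{app:B}

\begin{lemma}[Exchange]\label{lem:ex}
Let $\Theta$ be finite and $A:\Theta\to\R$. Let $g_\theta,\psi_\theta$ be bounded measurable functions such that $|g_\theta-g_{\theta'}|\le|\psi_\theta-\psi_{\theta'}|$ pointwise for all $\theta,\theta'$. Put $\bar g_\theta=\E g_\theta(Z)$, and let $\sigma$ be a fair sign independent of $Z$. Then
\[
\E\max_\theta\big[A(\theta)+\bar g_\theta-g_\theta(Z)\big]\le\E\max_\theta\big[A(\theta)+2\sigma\psi_\theta(Z)\big].
\]
\end{lemma}

\begin{proof}
Let $\alpha=\alpha(Z)$ be the first maximizer on the left in a fixed ordering of $\Theta$. Let $\beta$ have the same law as $\alpha$ and be independent of $Z$. Then $\E A(\alpha)=\E A(\beta)$ and $\E\bar g_\alpha=\E g_\beta(Z)$, so the left side equals
\[
\E\Big[\frac{A(\alpha)+A(\beta)}2+g_\beta(Z)-g_\alpha(Z)\Big].
\]
The integrand is at most
\begin{equation}\label{eq:pair}
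\max_{\theta,\theta'}\Big[\frac{A(\theta)+A(\theta')}2+|\psi_\theta(Z)-\psi_{\theta'}(Z)|\Big]
=\E_\sigma\max_\theta\big[A(\theta)+2\sigma\psi_\theta(Z)\big].
\end{equation}
For the equality, drop the absolute value by symmetry and maximize over $\theta$ and $\theta'$ separately.
\end{proof}

\begin{proof}[Proof of part (i)]
Let $\theta=\theta_T\in\Theta$ be the endpoint of a run satisfying \eqref{eq:budget}. Let $\tau$ be the first time the run is outside $B_\varepsilon(\theta_0)$, or $\tau=T$ if it never is. All iterates before time $\tau$ lie in $U$, so by \eqref{eq:euler} their gradients $\nabla_\theta f(\cdot,x_i)$ have norm at most $K_xC_{TS}$. Hence
\[
\norm{\theta-\theta_0}\le\norm{\theta_\tau-\theta_0}\le K_xC_{TS}C_{GD}=:r .
\]

Put $g_\theta(x,y)=\ell(f(\theta,x)-y)$ and $\psi_\theta(x,y)=\KL(f(\theta,x)-f(\theta_0,x))$. We must bound
\[
\Phi=\sup_{\theta\in\Theta}\frac1N\sum_{i=1}^N\big(\bar g_\theta-g_\theta(Z_i)\big).
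\]
For $k=1,\dots,N$ in turn, apply Lemma~\ref{lem:ex} to $Z_k$, conditionally on the variables with other indices, with
\[
A(\theta)=\sum_{i<k}2\sigma_i\psi_\theta(Z_i)+\sum_{i>k}\big(\bar g_\theta-g_\theta(Z_i)\big).
\]
This gives $\E\Phi\le2\,\E R_{\cS}(\psi)$. (If $\Theta$ is infinite, let finite sets increase to a dense subset, and use continuity in $\theta$ and monotone convergence.) By \eqref{eq:h} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lin}
2R_{\cS}(\psi)\le\frac{2\KL r}{N}\Big(\E_\sigma\Big\lVert\sum_{i=1}^N\sigma_i\nabla_\theta f(\theta_0,X_i)\Big\rVert^2\Big)^{1/2}+2\KL R_{\cS}(h)
\le\frac{C_1}{\sqrt N}+2\KL R_{\cS}(h),
\end{equation}
since the cross terms in the square have mean zero. Thus $\E\Phi\le C_1/\sqrt N+\KL H$. Changing one $Z_i$ changes $\Phi$ by at most $2B/N$, and McDiarmid's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of part (ii)]
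Below, $C$ denotes constants that depend only on $d$ and $\varepsilon$. Put $c=\sqrt{2/m}$ and $\phi=c\relu$. With $\theta_0=(W_1,\dots,W_{d+1})$, the initial network is
\[
a_0=x,\qquad u_k=W_ka_{k-1},\qquad a_k=\phi(u_k),\qquad f(\theta_0,x)=u_{d+1}.
\]
The event $\mathcal E$ that $\norm{W_k}\le3\sqrt m$ for all $k$ fails with probability at most $(d+1)e^{-m/2}$. The function $\bar h(x)=\sup_{\norm{\theta-\theta_0}\le\varepsilon}|h(\theta,x)|$ is positively homogeneous, and $H\le2\,\E_X\bar h(X)$. By Fubini's theorem and Markov's inequality it suffices to prove
\begin{equation}\label{eq:goal}
\E_{\theta_0}\big[\one_{\mathcal E}\,\bar h(x)\big]\le Cm^{-1/6}\qquad\text{for each fixed unit vector }x.
\end{equation}

\emph{Expanding the error.} Work on $\mathcal E$, where $\norm{a_k}\le C$. Let $\theta-\theta_0=(\Delta_1,\dots,\Delta_{d+1})$ have norm at most $\varepsilon$, and let $u_k+v_k$ be the preactivations at $\theta$. Then $v_1=\Delta_1x$ and
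\[
v_{k+1}=\Delta_{k+1}a_k+(W_{k+1}+\Delta_{k+1})\big(\phi(u_k+v_k)-\phi(u_k)\big).
\]
Since $\phi$ is $c$-Lipschitz, induction gives $\norm{v_k}\le C$. Write $\phi(u_k+v_k)-\phi(u_k)=G_kv_k+\xi_k$ with $G_k=\operatorname{diag}\phi'(u_k)$. As $\phi$ is linear on each half-line, $|\xi_{kj}|\le c\,|v_{kj}|\,\one\{|u_{kj}|\le|v_{kj}|\}$. The recursion becomes
\[
v_{k+1}=\big(\Delta_{k+1}a_k+W_{k+1}G_kv_k\big)+W_{k+1}\xi_k+e_k,\qquad\norm{e_k}\le Cc .
\]
The part in parentheses is the chain rule recursion that computes the linear term of \eqref{eq:h}. Subtracting that recursion and unrolling, with $\norm{W_{k+1}G_k}\le3\sqrt2$, we get
\[
|h(\theta,x)|\le Cc+\sum_{k=1}^d|b_k\xi_k|,\qquad b_k=W_{d+1}(G_dW_d)\cdots(G_{k+1}W_{k+1}),
\]
where $b_d=W_{d+1}$.

\emph{Removing the perturbation.} For real $b,u,v$ and $\lambda>0$,
\[
|bv|\,\one\{|u|\le|v|\}\le\lambda v^2+\lambda^{-1}b^2\,\one\{\lambda|u|\le|b|\}.
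\]
Indeed, the first term suffices if $|b|\le\lambda|v|$, and the second suffices otherwise. Summing over the neurons gives a bound that no longer involves $\theta$:
\begin{equation}\label{eq:free}
\bar h(x)\le Cc(1+\lambda)+\frac c\lambda\sum_{k=1}^d\sum_{j=1}^m b_{kj}^2\,\one\{\lambda|u_{kj}|\le|b_{kj}|\}\qquad\text{on }\mathcal E.
\end{equation}

\emph{Taking the expectation.} Given the earlier layers, $u_k$ is $\norm{a_{k-1}}$ times a standard Gaussian vector. For a standard Gaussian $\zeta$, the variable $2\relu(\zeta)^2$ has mean $1$ and variance $5$. Hence $\E\norm{a_k}^2=1$ and $\E\norm{a_k}^4=(1+5/m)^k$ for $k\le d$. Chebyshev's inequality gives $\PP(\norm{a_{k-1}}<1/2)\le C/m$, and so
\[
\PP(|u_{kj}|\le t)\le2t+C/m\qquad(t\ge0).
\]
Now condition on $W_1,\dots,W_d$, all of norm at most $3\sqrt m$. Then $u_{kj}$ is fixed, and $b_{kj}$ is a centered Gaussian with standard deviation at most $C$. Each summand in \eqref{eq:free} is nondecreasing in $|b_{kj}|$. So, with $\zeta$ independent of $\theta_0$, its expectation over $\mathcal E$ is at most
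\[
\E\big[C^2\zeta^2\,\one\{\lambda|u_{kj}|\le C|\zeta|\}\big]\le C(1/\lambda+1/m).
\]
The left side of \eqref{eq:goal} is therefore at most $Cc\,(1+\lambda+m/\lambda^2+1/\lambda)$. Take $\lambda=m^{1/3}$.
\end{proof}

\begin{remark}\label{rem:emp}
For a loss with values in $[0,B]$, part (i) also holds with the random quantity $2R_{\cS}(h)$ in place of $H$. Using Lemma~\ref{lem:ex} with $\psi=g$ gives $\E[\Phi-2R_{\cS}(g)]\le0$. Changing one sample point changes $\Phi$ by at most $B/N$, and by \eqref{eq:pair} the same is true of $2R_{\cS}(g)$. McDiarmid's inequality yields $\Phi\le2R_{\cS}(g)+B\sqrt{2\log(1/\delta)/N}$ with probability at least $1-\delta$. Applying \eqref{eq:pair} to one summand at a time shows that $R_{\cS}(g)\le R_{\cS}(\psi)$ for the family $\psi$ of part (i), and \eqref{eq:lin} concludes.
\end{remark}

\section{The absolute values are necessary}\label{app:C}

This appendix is not used in the proof. We give an example in which the signed version of the sum in \eqref{eq:budget} vanishes along every run, yet the bound of \cite{racz} fails.

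Take $\ell(t)=1-\cos t$, so that $\KL=1$ and $B=2$. Let $V$ equal $1$ with probability $1/2$ and be uniform on $(0,1)$ otherwise. Let $Y$ be an independent fair sign, and put $X=YV$ and $D=\{(1,1),(-1,-1)\}$. Consider
\[
f(\theta,x)=p_1\relu(w_1x)+p_2\relu(w_2x),\qquad\theta=(p_1,w_1,p_2,w_2).
\]
At $\theta=(p,w,-p,-w)$ we have $f(\theta,x)=pwx$. The two loss derivatives are $\pm\sin(pw-1)$, and the gradient of the training loss is $\frac12\sin(pw-1)\,(w,p,-w,-p)$. Thus every run preserves this form and has signed sum zero, so the signed hypothesis allows every $C_{GD}>0$.

For $M>2$, start from $(p,w)=(M^2,M^{-4})$ and take $\varepsilon=1/M$. The assumptions hold with $K_x=1$, $K_{\theta_0}=M^{-2}$ and some finite $K_{\nabla_0}$ and $C_{TS}$. Choose $C_{GD}$ so small that $C_1\le1/M$. On $U$ we have $h=(p-M^2)(w-M^{-4})x$, so $|h|\le M^{-2}$. Given $\delta$, fix $N$ with $2\sqrt{2\log(4/\delta)/N}<1/5$. For large $M$ the bound of \cite{racz} is then below $2/5$.

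A single step reaches $(p,w)=(M^2+sM^{-4},\,M^{-4}+sM^2)$ for any $s>0$, and it stays in the ball when $s\le M^{-3}/2$. Hence $U$ realizes every slope $q=pw$ in $[1,M/2]$. The loss at slope $q$ is $1-\cos(qV-1)$, and its mean is at least $1/2-1/q$.

Almost surely the distinct values among $V_1,\dots,V_N$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, the multiples of such a vector by reals $q\ge20$ are dense modulo $2\pi$. So some $q\ge20$ has empirical loss below $1/20$, and hence a gap above $2/5$. The probability that such a $q$ exists in $[20,M/2]$ tends to one as $M\to\infty$, which contradicts the bound.

\end{document}
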